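\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumptionG}{Assumption G}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Pconv}{\overset{\P}{\longrightarrow}}
\newcommand{\Dconv}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\AIC}{AIC}
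\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\BICU}{BICU}
\DeclareMathOperator{\BICL}{BICL}
\DeclareMathOperator{\QAIC}{QAIC}
\DeclareMathOperator{\MSEIC}{MSEIC}
\DeclareMathOperator{\IC}{IC}

\title{A short proof of the consistency theorems\\ for the number of directions of extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under sparse regular variation, the number of directions in which extremes occur can be estimated by an information criterion. Butsch and Fasen-Hartmann showed that in fixed dimension their two Bayesian criteria and their quasi-Akaike criterion are weakly consistent, while the Akaike criterion and the mean squared error criterion are not. We give one short proof for all five criteria. Each is a penalty plus a sum of nonnegative terms that compare the pooled counts with their mean. One of these terms excludes underestimation, and one quadratic approximation decides overestimation. The proof covers both labelled and sorted counts. It also shows that the two inconsistency statements hold exactly when there are at least two bias directions.
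\end{abstract}

\section{Introduction}

A basic question about a heavy-tailed random vector is which groups of its components can be large together. In dimension $d$ there are $2^d-1$ candidate groups, called directions, and typically few of them matter. Detection methods were proposed by Goix, Sabourin and Cl\'emen\c{c}on \cite{GSC} and by Simpson, Wadsworth and Tawn \cite{SWT}; see Engelke and Ivanovs \cite{EI} for a survey. Meyer and Wintenberger \cite{MW21,MW23} project the largest observations onto the simplex and count how many land in each face. Some spurious directions are hit as well, so they estimate the true number $s^*$ of extreme directions with an Akaike information criterion (AIC).

Butsch and Fasen-Hartmann \cite{BF24} added a quasi-Akaike criterion (QAIC), a mean squared error criterion (MSEIC) and two Bayesian criteria (BICU and BICL). Their main result, stated in Theorems 3.1, 3.8, 4.3 and 5.5 of \cite{BF24}, is that QAIC, BICU and BICL find $s^*$ with probability tending to one, whereas AIC and MSEIC avoid underestimation but not overestimation. Their proof consists of separate calculations for AIC, QAIC and MSEIC. The one for the AIC, on which the Bayesian case rests, expands three logarithmic expressions to second order and cancels their divergent parts. It treats underestimation by computing a limit and applying the log sum inequality. The sequel \cite{BF26} studies a different regime, with a diverging number of observed directions, and refers to \cite{BF24} for fixed dimension.

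In this paper we replace these calculations by a single argument. The candidate model $s$ pools all but the first $s$ counts. If $x_j$ denotes a pooled count divided by the mean of the pooled counts, then every criterion measures lack of fit by a multiple of $\sum_j f(x_j)$, where $f$ is one of three functions with
\begin{equation}\label{eq:f}
 f\ge 0,\qquad f(0+)>0,\qquad f(x)\sim (x-1)^2\ \text{ as } x\to1 .
\end{equation}
For $s<s^*$ the last ratio tends to $0$, and its term alone rejects the model. For $s\ge s^*$ all ratios tend to $1$, and the three sums are asymptotically the same sum of squares. No divergent terms have to be cancelled, and no limit of an underfitted likelihood has to be computed.

The tools are classical. The three sums are the power divergence statistics of Cressie and Read \cite{CR} with parameters $0$, $1$ and $-1$, whose asymptotic equivalence under a correct model is well known. Weighing the penalty against a stochastically bounded gain in fit is the usual way to study such criteria; see Shibata \cite{Shibata} and Nishii \cite{Nishii}. The MSEIC is a sum of squares by definition, and its treatment in \cite{BF24} already uses a lower bound by one term and the centred sums of squares that appear below. Our three functions can also be recognised in the consistency conditions of \cite[Theorems 3.2, 3.4 and 3.6]{BF26}. What we add is the reduction of all five criteria to \eqref{eq:f}. We also repair two defects in the original formulation: an ordering assumption that conflicts with the assumed central limit theorem, and a boundary case in which the inconsistency assertion fails (Remarks \ref{rem:order} and \ref{rem:boundary}).

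\subsection*{Structure of the paper}
Section \ref{sec:prelim} describes the setting and isolates the property of the counts that we use. Section \ref{sec:IC} contains the criteria, their common representation and the theorem. Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}; they use no result of \cite{BF24}.

\subsection*{Notation}
We write $\|\cdot\|$ for the $L_1$-norm, and $\Pconv$ and $\Dconv$ for convergence in probability and in distribution as $n\to\infty$. Square roots of vectors are taken componentwise. To \emph{sort} a vector means to arrange its entries in decreasing order. A sum over $j>s$ runs from $s+1$ to $r$ and is zero for $s=r$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extreme directions and bias directions}

Let $\bX,\bX_1,\bX_2,\dots$ be i.i.d.\ in $\R_+^d$, and let $\Pi$ be the Euclidean projection onto the unit simplex. We assume that $\bX$ is \emph{sparsely regularly varying} \cite{MW21}: given $\|\bX\|>t$, the pair $(\|\bX\|/t,\Pi(\bX/t))$ converges in distribution, as $t\to\infty$, to a pair $(R,\bZ)$ with $R$ nondegenerate. For a nonempty set $\beta\subseteq\{1,\dots,d\}$, let $C_\beta$ consist of the points of the simplex with support $\beta$. One calls $\beta$ an \emph{extreme direction} if $p(\beta):=\P(\bZ\in C_\beta)>0$, and $s^*$ is the number of these directions.

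Fix integers $k_n\to\infty$ with $k_n/n\to0$, and thresholds $u_n\to\infty$ with $\P(\|\bX\|>u_n)\sim k_n/n$. By \cite[Proposition 2]{MW21}, for every $\beta$,
\[
 p_n(\beta):=\P\bigl(\Pi(\bX/u_n)\in C_\beta \bigm| \|\bX\|>u_n\bigr)\longrightarrow p(\beta).
\]
Let $\beta_1,\dots,\beta_r$ be the directions with $k_np_n(\beta)\to\infty$. Put $p_j:=p(\beta_j)$ and $p_{n,j}:=p_n(\beta_j)$, and fix the labels so that
\[
 p_1\ge\dots\ge p_{s^*}>0=p_{s^*+1}=\dots=p_r .
\]
The last $r-s^*$ directions are the \emph{bias directions}. As in \cite{BF24}, we need $r>s^*$ in order to define
\[
 \rho_n:=\frac1{r-s^*}\sum_{j>s^*}p_{n,j},\qquad
 \bp_n^*:=(p_{n,1},\dots,p_{n,s^*},\rho_n,\dots,\rho_n)^\top\in\R^r .
\]
With $U_n$ the $(k_n+1)$-th largest of $\|\bX_1\|,\dots,\|\bX_n\|$, the data are the counts
\[
 T_{n,j}:=\#\{i\le n:\ \|\bX_i\|>U_n,\ \Pi(\bX_i/U_n)\in C_{\beta_j}\},\qquad j=1,\dots,r .
\]
We set $\bT_n:=(T_{n,1},\dots,T_{n,r})^\top$ and $\bp:=(p_1,\dots,p_r)^\top$.

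\subsection{Assumptions on the counts}

Assumption A of \cite{BF24} has four parts. By (A1), the observed directions are eventually exactly $\beta_1,\dots,\beta_r$, and by (A2), eventually $T_{n,1}\ge\dots\ge T_{n,r}$, both almost surely. Part (A3) is the central limit theorem
\begin{equation}\label{eq:A3}
 \sqrt{k_n}\,\mathrm{diag}(\bp_n^*)^{-1/2}\Bigl(\frac{\bT_n}{k_n}-\bp_n^*\Bigr)
 \Dconv \bigl(\boldsymbol I_r-\sqrt{\bp}\sqrt{\bp}^{\top}\bigr)\bN,
\end{equation}
with $\bN$ standard normal in $\R^r$. Part (A4) is a similar statement for the threshold $u_n$. We use only the following consequence of \eqref{eq:A3}.

\begin{assumptionG}
We have $1\le s^*<r$, and there are constants $m_n\to\infty$ with $m_n/k_n\to0$ such that
\begin{enumerate}[({G}1)]
\item $T_{n,j}/k_n\Pconv p_j>0$ for $j\le s^*$;
\item $\bY_n:=\bigl((T_{n,j}-m_n)/\sqrt{m_n}\bigr)_{j=s^*+1,\dots,r}\Dconv\bY$, where $\bY$ is either a standard normal vector or a sorted standard normal vector.
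\end{enumerate}
\end{assumptionG}

\begin{lemma}\label{lem:AG}
If \eqref{eq:A3} holds, then both $\bT_n$ and its sorted version satisfy Assumption G with $m_n=k_n\rho_n$.
\end{lemma}

\begin{remark}\label{rem:order}
Suppose $r\ge s^*+2$. Then \eqref{eq:A3} gives $\P(T_{n,s^*+1}\ge T_{n,s^*+2})\to1/2$, which contradicts (A2). Read literally, Assumption A therefore forces $r=s^*+1$. There are two natural remedies. One can keep the labels and drop (A2). Or one can assume \eqref{eq:A3} for the labelled counts and compute the criteria from the sorted counts, as is done in practice \cite{MW23}. Lemma \ref{lem:AG} covers the literal reading and both remedies.
\end{remark}

\section{Information criteria for the number of extreme directions}\label{sec:IC}

From now on $\bT_n$ is any vector of counts satisfying Assumption G, and we write $T_j$ for $T_{n,j}$. All $T_j$ are positive with probability tending to one, and we work on that event.

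\subsection{A common representation}

For $s<r$ let $\Tb_s:=(r-s)^{-1}\sum_{j>s}T_j$, which is $k_n\widehat\rho^{\,s}_n$ in the notation of \cite{BF24}. Put $\Tb_r:=T_r$; this value plays no role. The multinomial model whose last $r-s$ probabilities are equal has the fitted log-likelihood
\[
 \ell(s):=\log\frac{k_n!}{T_1!\cdots T_r!}+\sum_{j\le s}T_j\log\frac{T_j}{k_n}+\sum_{j>s}T_j\log\frac{\Tb_s}{k_n}.
\]

\begin{definition}[\cite{MW23,BF24}]
For $1\le s\le r$, with $s<r$ in the case of the BICU,
\begin{align*}
 \AIC(s)&:=-\ell(s)+s,\\
 \QAIC(s)&:=r\log(2\pi k_n)+\sum_{j\le s}\log\frac{T_j}{k_n}+(r-s)\log\frac{\Tb_s}{k_n}+r+s,\\
 \MSEIC(s)&:=\sum_{j>s}\frac{(T_j-\Tb_s)^2}{\Tb_s}+2s,\\
 \BICU(s)&:=-2\ell(s)+2s\log k_n+s\log\frac{r}{2\pi(r-s)},\\
 \BICL(s)&:=-2\ell(s)+s\log k_n+s\log\frac{k_n}{2\pi T_1}.
\end{align*}
\end{definition}

Consider on $(0,\infty)$ the functions
\[
 f_A(x):=2(x\log x-x+1),\qquad f_Q(x):=2(x-1-\log x),\qquad f_M(x):=(x-1)^2 .
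\]
Each is convex with $f(1)=f'(1)=0$ and $f''(1)=2$, and their limits at $0$ are $2$, $\infty$ and $1$. Hence each satisfies \eqref{eq:f}. We define
\[
 D_f(s):=\sum_{j>s}f\bigl(T_j/\Tb_s\bigr)\ \ge 0
\]
and write $D_A$, $D_Q$ and $D_M$ in the three cases.

\begin{proposition}\label{prop:rep}
Suppose Assumption G holds. There are random variables $c_n$ and $c_n'$, not depending on $s$, such that
\begin{align*}
 2\AIC(s)&=c_n+\Tb_sD_A(s)+2s,\\
 2\QAIC(s)&=c_n'+D_Q(s)+2s,\\
 \MSEIC(s)&=\Tb_sD_M(s)+2s,\\
 \BIC(s)&=c_n+\Tb_sD_A(s)+\gamma s\log k_n+O_\P(1),
\end{align*}
where $\gamma=2$ for $\BIC=\BICU$ and $\gamma=1$ for $\BIC=\BICL$.
\end{proposition}

\subsection{Consistency}

One lemma describes the divergences on both sides of $s^*$. For $\by=(y_{s^*+1},\dots,y_r)$ and $s^*\le s<r$, let $\bar y_s$ be the mean of $y_{s+1},\dots,y_r$, and put
\[
 V_s(\by):=\sum_{j>s}(y_j-\bar y_s)^2,\qquad V_r(\by):=0 .
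\]

\begin{lemma}\label{lem:D}
Suppose Assumption G holds and $f\in\{f_A,f_Q,f_M\}$.
\begin{enumerate}[(a)]
\item If $s<s^*$, then $\Tb_s\ge T_{s^*}/r$ and $D_f(s)\ge f(T_r/\Tb_s)\Pconv f(0+)$.
\item If $s\ge s^*$, then $\Tb_sD_f(s)=V_s(\bY_n)+o_\P(1)$. In particular, $\Tb_sD_f(s)=O_\P(1)$ and $D_f(s)\Pconv0$.
\end{enumerate}
\end{lemma}

Inserting this into Proposition \ref{prop:rep} gives the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption G holds and $s\ne s^*$.
\begin{enumerate}[(a)]
\item For $\IC\in\{\QAIC,\BICU,\BICL\}$,
\[
 \lim_{n\to\infty}\P\bigl(\IC(s)>\IC(s^*)\bigr)=1 .
\]
\item For $\IC\in\{\AIC,\MSEIC\}$ the limit exists, is the same for both criteria, and satisfies
\[
 \lim_{n\to\infty}\P\bigl(\IC(s)>\IC(s^*)\bigr)\
 \begin{cases}
 =1 & \text{if } s<s^*,\\
 <1 & \text{if } s>s^* \text{ and } r\ge s^*+2,\\
 =1 & \text{if } s=r=s^*+1 .
 \end{cases}
\]
\end{enumerate}
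\end{theorem}

There are finitely many candidates $s$, so by (a) the minimisers of QAIC, BICU and BICL equal $s^*$ with probability tending to one.

\begin{remark}\label{rem:boundary}
By Lemma \ref{lem:AG}, part (a) gives Theorems 3.8 and 5.5 of \cite{BF24}, and part (b) gives Theorems 3.1 and 4.3. The only difference is the case $s=r=s^*+1$, where \cite{BF24} also asserts a limit below one. That case must be excluded, because pooling a single count changes nothing: for every sample, $\AIC(r)-\AIC(r-1)=1$ and $\MSEIC(r)-\MSEIC(r-1)=2$.
\end{remark}

\begin{remark}
In applications the criteria are computed from all $\widehat r_n$ observed directions. If \eqref{eq:A3} holds and $\widehat r_n\Pconv r$, then with probability tending to one all of $\beta_1,\dots,\beta_r$ are observed and the integer $\widehat r_n$ equals $r$. On that event the two versions of each criterion coincide, so Theorem \ref{thm:main} carries over. This covers Remarks 3.2 and 3.9 of \cite{BF24}.
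\end{remark}

\section{Conclusion}\label{sec:concl}

Proposition \ref{prop:rep} shows why the five criteria behave differently. AIC and MSEIC weight the divergence by the pooled mean $\Tb_s$. The gain from a superfluous parameter is then of order one and can exceed a constant penalty. The Bayesian criteria keep this weight but let the penalty diverge. The QAIC keeps the constant penalty but has no weight, so the gain vanishes; it still rejects small models because $f_Q(0+)=\infty$. We have considered only the selection of $s$ for a given sequence $k_n$. The derivations of the criteria and the selection of the threshold in \cite{BF24} are separate matters, on which the consistency theorem does not depend.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:AG}]
For $j>s^*$ we have $k_np_{n,j}\to\infty$ and $p_{n,j}\to0$. Hence $m_n\to\infty$ and $m_n/k_n\to0$. The first $s^*$ coordinates of \eqref{eq:A3} give (G1), because $p_{n,j}\to p_j$. For $j>s^*$, the $j$-th coordinate of \eqref{eq:A3} is $(T_{n,j}-m_n)/\sqrt{m_n}$ on the left and, since $p_j=0$, it is $N_j$ on the right. This gives (G2).

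As $\bT_n/k_n\Pconv\bp$, with probability tending to one each of the first $s^*$ counts exceeds each of the others. On that event sorting acts on the two blocks separately. Sorting is continuous and commutes with applying the same increasing affine map to all entries. So (G1) and (G2) pass to the sorted counts, with the sorted normal vector as limit.
\end{proof}

\subsection{Proofs of Section \ref{sec:IC}}

For a given $s$ we write $x_j:=T_j/\Tb_s$, $j>s$.

\begin{proof}[Proof of Proposition \ref{prop:rep}]
The formula for the MSEIC is its definition. Comparing model $s$ with model $r$ gives
\[
 \ell(r)-\ell(s)=\Tb_s\sum_{j>s}x_j\log x_j,\qquad
 \QAIC(s)-\QAIC(r)=\sum_{j>s}(-\log x_j)+s-r .
\]
Since $\sum_{j>s}(x_j-1)=0$, the two sums equal $D_A(s)/2$ and $D_Q(s)/2$. Take $c_n:=-2\ell(r)$ and $c_n':=2\QAIC(r)-2r$. Finally, the last term of the BICU does not depend on $n$, and that of the BICL is $O_\P(1)$ by (G1).
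\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
By (G2), $\bY_n=O_\P(1)$, and hence $T_j/m_n\Pconv1$ for $j>s^*$.

(a) The pooled counts include $T_{s^*}$, so $\Tb_s\ge T_{s^*}/r$. Therefore $T_r/\Tb_s\le rT_r/T_{s^*}\Pconv0$, by (G1) and $m_n/k_n\to0$. As $f\ge0$, the sum $D_f(s)$ is at least its last term.

(b) For $s=r$ both $D_f(s)$ and $V_s$ vanish, so let $s<r$. Then $\Tb_s/m_n\Pconv1$ and $x_j\Pconv1$ for $j>s$. By \eqref{eq:f} we can write $f(x)=h(x)(x-1)^2$, where $h$ is continuous at $1$ and $h(1)=1$. With $\overline Y_{n,s}$ the mean of $Y_{n,s+1},\dots,Y_{n,r}$,
\[
 \Tb_sD_f(s)=\sum_{j>s}h(x_j)\frac{(T_j-\Tb_s)^2}{\Tb_s}
 =\frac{m_n}{\Tb_s}\sum_{j>s}h(x_j)\bigl(Y_{n,j}-\overline Y_{n,s}\bigr)^2
 =V_s(\bY_n)+o_\P(1).
\]
The right side is $O_\P(1)$, and $\Tb_s\Pconv\infty$ gives $D_f(s)\Pconv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We read $\IC(s)-\IC(s^*)$ off Proposition \ref{prop:rep}. By Lemma \ref{lem:D}(b),
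\begin{equation}\label{eq:true}
 \Tb_{s^*}D_f(s^*)=O_\P(1)\qquad\text{and}\qquad D_f(s^*)\Pconv0 .
\end{equation}

\noindent\textbf{Step 1:} \emph{$s<s^*$, all criteria.} By Lemma \ref{lem:D}(a), $D_Q(s)\Pconv\infty$, which with \eqref{eq:true} settles the QAIC. For $f\in\{f_A,f_M\}$ we have $f(0+)\ge1$, so Lemma \ref{lem:D}(a) and (G1) give
\[
 \P\Bigl(\Tb_sD_f(s)\ge\frac{p_{s^*}}{2r}\,k_n\Bigr)\longrightarrow1 .
\]
This settles the other four criteria, since by \eqref{eq:true} all remaining terms of their differences are $O_\P(\log k_n)$.

\medskip
\noindent\textbf{Step 2:} \emph{$s>s^*$, QAIC and BIC.} Drop the nonnegative divergence at $s$ and use \eqref{eq:true}:
\begin{align*}
 \QAIC(s)-\QAIC(s^*)&\ge s-s^*+o_\P(1),\\
 \BIC(s)-\BIC(s^*)&\ge (s-s^*)\log k_n+O_\P(1).
\end{align*}
Both right sides are positive with probability tending to one.

\medskip
\noindent\textbf{Step 3:} \emph{$s>s^*$, AIC and MSEIC.} By Lemma \ref{lem:D}(b) and (G2), both $2\AIC(s)-2\AIC(s^*)$ and $\MSEIC(s)-\MSEIC(s^*)$ converge in distribution to $W(\bY)$, where
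\[
 W(\by):=2(s-s^*)+V_s(\by)-V_{s^*}(\by).
\]
In both cases of (G2), $\bY$ has a Lebesgue density that is positive on the open set $K:=\{\by:y_{s^*+1}>\dots>y_r\}$. As $W$ is a polynomial with $W(\boldsymbol 0)\neq0$, its zero set is Lebesgue null. Hence the limit in (b) exists and equals $\P(W(\bY)>0)$.

If $r=s^*+1$, then $W\equiv2$ and the limit is $1$. If $r\ge s^*+2$, take any point of $K$ and let its first coordinate $y_{s^*+1}$ increase to infinity. The point stays in $K$ and $V_s(\by)$ does not change, while $V_{s^*}(\by)\ge(y_{s^*+1}-y_r)^2/2\to\infty$. So the open set $K\cap\{W<0\}$ is nonempty. Thus $\P(W(\bY)<0)>0$, and the limit is less than $1$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BF24}
Butsch, L. and Fasen-Hartmann, V. (2024).
Information criteria for the number of directions of extremes in high-dimensional data.
arXiv:2409.10174. Numbering refers to the revised version.

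\bibitem{BF26}
Butsch, L. and Fasen-Hartmann, V. (2026).
Statistical inference for extremal directions in high-dimensional spaces.
arXiv:2603.26618.

\bibitem{CR}
Cressie, N. and Read, T.~R.~C. (1984).
Multinomial goodness-of-fit tests.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{46} 440--464.

\bibitem{EI}
Engelke, S. and Ivanovs, J. (2021).
Sparse structures for multivariate extremes.
\emph{Annu. Rev. Stat. Appl.} \textbf{8} 241--270.

\bibitem{GSC}
Goix, N., Sabourin, A. and Cl\'emen\c{c}on, S. (2017).
Sparse representation of multivariate extremes with applications to anomaly detection.
\emph{J. Multivariate Anal.} \textbf{161} 12--31.

\bibitem{MW21}
Meyer, N. and Wintenberger, O. (2021).
Sparse regular variation.
\emph{Adv. in Appl. Probab.} \textbf{53} 1115--1148.

\bibitem{MW23}
Meyer, N. and Wintenberger, O. (2024).
Multivariate sparse clustering for extremes.
\emph{J. Amer. Statist. Assoc.} \textbf{119} 1911--1922. arXiv:2007.11848.

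\bibitem{Nishii}
Nishii, R. (1984).
Asymptotic properties of criteria for selection of variables in multiple regression.
\emph{Ann. Statist.} \textbf{12} 758--765.

\bibitem{Shibata}
Shibata, R. (1976).
Selection of the order of an autoregressive model by Akaike's information criterion.
\emph{Biometrika} \textbf{63} 117--126.

\bibitem{SWT}
Simpson, E.~S., Wadsworth, J.~L. and Tawn, J.~A. (2020).
Determining the dependence structure of multivariate extremes.
\emph{Biometrika} \textbf{107} 513--532.

\end{thebibliography}
\end{document}
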